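# Overfitting Breaks and Repairs Consistency in Multi-Class Deep Boosting with Large Single-Class Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the large-sample limit of multi-class deep boosting at every fixed value of its regularization parameter, including values at which it overfits. We assume a fixed dimension $d\ge2$, a bounded input density, and class probabilities bounded away from zero. Each tree scores one class, refines a slowly growing grid, and has up to $m/k$ leaves, where $m$ is the sample size and $k\to\infty$ no faster than a suitable power of $\log m$.

For the smooth objectives, the test scores of every near-minimizer converge to the minimizer of a Moreau envelope of the loss, with one smoothing parameter per class. These parameters vanish exactly when the ensemble does not overfit. This changes which objectives are Bayes consistent. On an explicit three-class distribution, the exponential and multinomial logistic objectives are consistent if and only if they do not overfit. With more classes, the logistic error can be arbitrarily close to $1$ while the Bayes error is close to $1/2$. Combining the complexities of the classes in a Euclidean norm removes this bias. Overfitting then makes even the classically inconsistent max objective consistent.

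## 1 Introduction

Boosting is often run with decision trees large enough to fit part of the label noise. Cortes et al. [2014] proposed to charge each tree its Rademacher complexity, and Kuznetsov et al. [2014] extended this method, DeepBoost, to many classes. They introduced several convex objectives and asked which should be preferred. Their tightest objective, $F_{\max}$, is not Bayes consistent over all measurable functions, while $F_{\mathrm{sum}}$ and multinomial logistic regression are [Zhang, 2004, Tewari and Bartlett, 2007]. All three are realizable $H$-consistent in the sense of Long and Servedio [2013].

Both notions concern the population loss. They describe an algorithm when regularization is strong enough for training and test losses to agree, as in Lugosi and Vayatis [2004]. The experiments of Kuznetsov et al. [2014] use very small penalties and trees with up to about two thousand nodes. Margin bounds limit how far the two losses can differ in such a regime, but they do not say which classifier is learned.

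Wyner et al. [2017] argued from simulations that ensembles of large trees fit noise without harm. Arnould et al. [2023] proved this for median random forests, whose splits ignore the labels. Exact asymptotics for boosting are known for high-dimensional linear models [Liang and Sur, 2022, Su et al., 2026]. The closest precedents for our limit are also linear. Zhou et al. [2022] bound a Moreau envelope of the test loss under Gaussian features. Shamir [2022] shows that interpolation implicitly changes the loss and can be biased. Barzilai and Shamir [2026] study interpolation in general norms through the dual problem. None of these results covers trees fitted to the labels in a fixed dimension.

In Section 2, we give the exact limit of DeepBoost under assumptions (A1)–(A3) below, for large trees that each score one class, as in multi-class gradient boosting [Friedman, 2001]. In Section 3, we show that overfitting introduces a bias that appears only with three or more classes and makes consistent losses inconsistent. We then show that a small change in the penalty has the opposite effect. The results are asymptotic and concern near-minimizers of the objective over all admissible trees.

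## 2 Exact limit for multi-class tree ensembles

Let $\mathcal Y=\{1,\dots,c\}$. Let $z_i=(x_i,y_i)$, $i\le m$, be drawn i.i.d. from a fixed distribution $P$ on $[0,1]^d\times\mathcal Y$. We write $\widehat P$ for the empirical measure, $\|\cdot\|$ for the $L_2(P)$ norm and $p_y(x)$ for the class probabilities. A function $f:[0,1]^d\to\mathbb R^c$ predicts a class with the largest score. Its error is $R(f)$, and the Bayes error is $R^*$.

Let $\mathcal T_n$ be the set of $\pm1$-valued decision trees with threshold questions and at most $n$ leaves. Leaf values in $[-1,1]$ arise as convex combinations. Let $H_n\subset\mathcal T_n$ consist of the trees each of whose leaves lies in one cube of the grid of mesh $1/q$. The base set is $H_s$, where $s$ and $q$ depend on $m$. We assume the following.

- **(A1)** $d\ge2$, the input has a bounded density, and $p_y(x)\ge p_0>0$ for all $x,y$.
- **(A2)** $k=m/s\to\infty$, and $k\le(\log m)^a$ for some fixed $a<(d-1)/2$.
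- **(A3)** $q$ is a power of two, $q\le\log m$, and $q\to\infty$, as slowly as desired.

An ensemble has scores $f_j=\sum_{t:j_t=j}\alpha_th_t$, with $\alpha_t\ge0$ and $h_t\in H_s$. The complexity it spends on class $j$ is
$$r_j(f)=\sum_{t:j_t=j}\alpha_t\sqrt{n_t/m}.$$
Here $n_t$ is an integer, fixed in advance for each tree, between its number of leaves and $s$. Taking the number of leaves gives the DeepBoost penalty, since $\mathcal T_n$ has Rademacher complexity of order $\sqrt{n/m}$. Taking $n_t=s$ gives $L_1$-regularization. For fixed $\lambda>0$, the objective is
$$F(f)=\frac1m\sum_{i=1}^m\ell(y_i,f(x_i))+\lambda\,\Omega\big(r_1(f),\dots,r_c(f)\big).$$
DeepBoost uses the *additive* penalty $\Omega(r)=\sum_jr_j$. We also study the *Euclidean* penalty $\Omega(r)=(\sum_jr_j^2)^{1/2}$. With $\Phi(t)=e^t$ or $\Phi(t)=\log_2(1+e^t)$, the loss is one of
$$\ell_{\max}(y,u)=\max_{j\ne y}\Phi(1-u_y+u_j),\qquad \ell_{\mathrm{sum}}(y,u)=\sum_{j\ne y}\Phi(1-u_y+u_j),$$
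$$\ell_{\log}(y,u)=\log\sum_je^{u_j-u_y}.$$
These give $F_{\max}$, $F_{\mathrm{sum}}$ and the logistic regression instance of $F_{\mathrm{compsum}}$. A *near-minimizer* is a sequence of ensembles with $F(f^m)-\inf F\to0$ in probability.

The trees enter the limit through one constant. For white noise $\mathbf W$ on $[0,1]^d$, let
$$w=\sup_{n\ge1}\ n^{-1/2}\,\mathrm E\sup_{h\in\mathcal T_n}\int h\,d\mathbf W .$$
It is positive, and finite by Lemma 1.

An *equilibrium* consists of bounded measurable $\mathbb R^c$-valued functions $g(x)$ and $\xi(x,y)$, and a vector $\kappa\in\mathbb R_+^c$. With
$$v_j(x,y)=g_j(x)+\kappa_j\,\xi_j(x,y),$$
they must satisfy three conditions.

1. $-\xi(x,y)\in\partial\ell(y,v(x,y))$ almost surely.
2. $\mathrm E[\xi\mid x]=0$.
3. For the additive penalty, $w\|\xi_j\|\le\lambda$ for each $j$, with equality if $\kappa_j>0$. For the Euclidean penalty, $\kappa_1=\dots=\kappa_c$ and $w(\sum_j\|\xi_j\|^2)^{1/2}\le\lambda$, with equality if $\kappa\ne0$.

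Scores matter only up to a common shift, so we compare them using $\operatorname{osc}(u)=\max_ju_j-\min_ju_j$.

**Theorem 1.** *Assume (A1)–(A3). For each of the three losses, either penalty and every $\lambda>0$, an equilibrium exists. For any equilibrium, the following limits hold in probability.*

*(a) $\inf F\to V:=\mathrm E\,\ell(y,v(x,y))+\sum_j\kappa_j\|\xi_j\|^2$.*

*(b) For $\ell_{\mathrm{sum}}$ and $\ell_{\log}$, every near-minimizer and every $\tau>0$,*
$$\widehat P\big(\operatorname{osc}(f^m(x)-v(x,y))>\tau\big)\to0,\qquad P\big(\operatorname{osc}(f^m(x)-g(x))>\tau\big)\to0 .$$

The proof is given in Appendices A–F, together with a one-sided version of (b) that covers $\ell_{\max}$.

Thus $g$ is the limit on test points, and $\kappa_j\xi_j$ is the amount by which a training point moves its own score. The first two conditions say that $g(x)$ minimizes $\sum_yp_y(x)\ell^\kappa(y,\cdot)$ for the Moreau envelope
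$$\ell^\kappa(y,u)=\min_{u'}\Big[\ell(y,u')+\sum_j\frac{(u'_j-u_j)^2}{2\kappa_j}\Big],\tag{1}$$
where $u'_j=u_j$ if $\kappa_j=0$.

Let $\lambda_c$ be the infimum of the values of $\lambda$ that admit an equilibrium with $\kappa=0$. For the two smooth losses, $\kappa=0$ determines a unique nonzero $\xi$. Hence $\lambda_c>0$, and training and test scores have the same limit exactly when $\lambda\ge\lambda_c$. For $\ell_{\max}$ and $\kappa=0$, at each $x$ some label has $\xi_y(x,y)\ge\Phi'(1)$, so again $\lambda_c>0$. We call $\lambda<\lambda_c$ the *overfitting range*.

The proof has three parts. First, by averaging trees with leaves of many aspect ratios, an ensemble can add any bounded centered function $\zeta(x,y)$ to its training scores at complexity about $\|\zeta\|/w$. Second, a matching Rademacher bound forces a near-minimizer to use trees of nearly maximal correlation with $\xi$. Such trees are almost determined by noisy sums of $\xi$ over boxes. Third, for an ensemble computed from these sums, a training point only translates the law of its own score, and the translations average to zero over the labels.

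## 3 Consistency of the objective functions

We call an objective *consistent* for $P$ if $R(f^m)\to R^*$ in probability for every near-minimizer.

### 3.1 Additive penalty

With the additive penalty, different classes generally have different values of $\kappa_j$. The envelope (1) is then not symmetric in the classes.

**Theorem 2.** *Assume (A2)–(A3), let $d\ge2$, and use the additive penalty.*

*(a) Let $c=3$, let $x$ be uniform, and let $p_3(x)=\frac13+\frac{x_1}6$ and $p_1=p_2$. For $\ell_{\log}$, and for $\ell_{\mathrm{sum}}$ with $\Phi=\exp$, the objective is consistent if and only if $\lambda\ge\lambda_c$. For each $\lambda<\lambda_c$ there is $\delta>0$ such that every near-minimizer has $R(f^m)\ge R^*+\delta$ with probability tending to one.*

*(b) For every $\epsilon\in(0,1/4)$ there are $c$, $\lambda$ and a distribution satisfying (A1) with $R^*=\frac12+\epsilon$, such that every near-minimizer for $\ell_{\log}$ has $R(f^m)\ge1-\epsilon-o_P(1)$.*

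The proof is given in Appendix G. In both examples the Bayes classifier is constant and the test scores have a deterministic limit, so the failure is a pure bias. The best class is fitted most closely on the training sample, and its score on new points is lowered as a result. Taking $n_t=s$, the theorem applies to $L_1$-regularized AdaBoost.MR and logistic regression over these trees. With two classes, $\ell_{\mathrm{sum}}$ and $\ell_{\log}$ remain consistent for every $\lambda$ under (A1)–(A3), as shown in Appendix H.

### 3.2 Euclidean penalty

The Euclidean penalty keeps the objective convex and forces a common value of $\kappa_j$. The envelope is then symmetric. In the overfitting range it is also differentiable, even when $\ell$ is not.

**Theorem 3.** *Assume (A1)–(A3) and use the Euclidean penalty. The objectives for $\ell_{\mathrm{sum}}$ and $\ell_{\log}$ are consistent for every $\lambda>0$. The objective for $\ell_{\max}$ is consistent for every $\lambda\in(0,\lambda_c)$.*

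The proof is given in Appendix H. For $\ell_{\max}$, overfitting is needed. Suppose that $\max_yp_y(x)\le1/2$ everywhere. Then every score vector has nonpositive expected margin, so zero minimizes the population loss by Jensen's inequality. For $\lambda>\lambda_c$, Theorem 1(a) gives $V=\Phi(1)$. A vanishing positive score for any one class is then a near-minimizer.

## 4 Conclusion

Under (A1)–(A3), multi-class deep boosting with single-class trees is governed by a Moreau envelope of its loss. In the overfitting range, consistency of the loss is neither necessary nor sufficient for consistency of the algorithm. We have not obtained rates. The analysis does not cover greedy tree growth, much smaller trees, or the trees with class distributions at their leaves used in the experiments of Kuznetsov et al. [2014].

## A Rademacher complexity of decision trees

We write "w.h.p." for "with probability tending to one". A function $\zeta(x,y)$ is *centered* if $\mathrm E[\zeta\mid x]=0$. Let $\mathbf G$ be a centered Gaussian process, independent of the sample, with $\mathrm E\,\mathbf G(u)\mathbf G(u')=P(uu')$. Sudakov's inequality states that a $\rho$-separated set $U$ has $\log|U|\le C(\mathrm E\sup_U\mathbf G)^2/\rho^2$ [Ledoux and Talagrand, 1991]. Put $\varphi(\delta)=\delta\sqrt{\log(8/\delta)}$.

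**Lemma 1.** *The class $\mathcal T_n$ has VC dimension at most $Cn$, where $C$ depends only on $d$. It has $\delta$-nets of size $(C/\delta)^{Cn}$ in $L_2$ of any probability measure.*

*Let $|\zeta|\le1$. Let $\mathbb G(u)$ be $\sqrt m(\widehat P-P)(\zeta u)$, or the Rademacher sum $m^{-1/2}\sum_i\pm u(x_i)$, or $\mathbf G(u)$. For fixed $\delta\in(0,2]$ and $K$, uniformly in $n\le Ks$,*
$$\mathrm E\sup\{|\mathbb G(h-h')|:h,h'\in\mathcal T_n,\ \|h-h'\|\le\delta\}\le(C\varphi(\delta)+o(1))\sqrt n .$$
*The same bound holds for the maximum of $|\mathbb G|$ over $(C/\delta)^{Cn}$ functions bounded by $2$ and of norm at most $\delta$.*

*Proof.* A labeling of $N$ points is determined by the shape of the tree, the split coordinates, the leaf values and the number of points in each leaf. There are thus at most $(8d)^n\binom{N+n}{n}$ labelings, which is below $2^N$ for $N>Cn$. The nets follow from Haussler [1995].

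For a bounded class with such covering numbers and norms at most $\delta$, Giné and Guillou [2001, Proposition 2.1] bound the Rademacher average by $C(\varphi(\delta)\sqrt n+n\log(8/\delta)/\sqrt m)$. Symmetrization gives the empirical case, and Dudley's integral gives the Gaussian case. For finite classes, use Bernstein's inequality and the Gaussian tail bound. □

By McDiarmid's inequality or Gaussian concentration, each of these suprema exceeds its mean by $t$ with probability at most $e^{-t^2/C}$. Since $q\to\infty$, the bounds hold w.h.p. simultaneously for all $q^d\le n\le Ks$. After division by $\sqrt n$, they also hold for the expected maximum over these $n$.

**Lemma 2.** *Fix a bounded centered $\zeta$, $\theta\ge0$ and $\epsilon>0$. W.h.p., for all $q^d\le n\le s$,*
$$\mathrm E_{\mathbf G}\sup_{h\in H_n}\big[\sqrt m\,\widehat P(\zeta h)+\theta\,\mathbf G(h)\big]\le\big(w\sqrt{\|\zeta\|^2+\theta^2}+\epsilon\big)\sqrt n .$$

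*Proof.* By the same concentration argument, it suffices to bound the expectation along an arbitrary sequence of such $n$. Lemma 1 lets us replace $H_n$ by a $\delta$-net, for a small fixed $\delta$. The net has $e^{O(n)}$ elements.

Replace the maximum by a soft maximum with inverse temperature $\beta$. Given the $x_i$, replace the $\zeta(z_i)$ one at a time by centered Gaussians of variance $u(x_i)=\mathrm E[\zeta^2\mid x_i]$. The third derivative in each variable is $O(\beta^2m^{-3/2})$. The total error is $O(n/\beta+\beta^2/\sqrt m)$, which is $o(\sqrt n)$ for $\beta=n^{1/3}m^{1/6}$.

The process is now conditionally Gaussian. The largest deviation of its covariance from $P((u+\theta^2)hh')$ has mean $O(\sqrt{n/m})$. If two centered Gaussian vectors in $\mathbb R^N$ have covariances within $\Delta$ entrywise, their expected maxima differ by at most $2\sqrt{\Delta\log N}$ [Chatterjee, 2005]. Up to $o(\sqrt n)$, we may therefore pass to $\int h\sqrt\iota\,d\mathbf W$, where $\iota$ is $u+\theta^2$ times the input density.

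Approximate $\sqrt\iota$ in $L_2(dx)$ by a function equal to a constant $\sqrt{\iota_E}$ on each cube $E$ of a fixed dyadic grid. By Dudley's integral, this costs at most $C\sqrt n$ times the approximation error. For large $m$, each leaf of $h\in H_n$ lies in one cube $E$. If $n_E$ leaves lie in $E$, that cube contributes at most $w\sqrt{\iota_E|E|n_E}$ in expectation, by scaling. Maximizing over the $n_E$ adds $O(\sqrt{\log n})$ by Gaussian concentration. Cauchy–Schwarz and $\int\iota=\|\zeta\|^2+\theta^2$ finish the proof. □

## B Fitting prescribed training scores

We use Mecke's formula [Last and Penrose, 2017]: a Poisson process $\Pi$ of intensity $mP$ satisfies
$$\mathrm E\sum_{z\in\Pi}\phi(z,\Pi\setminus z)=m\int\mathrm E\,\phi(z,\Pi)\,dP(z).$$
The use of boxes of one volume and many aspect ratios goes back to Roth [1954].

**Lemma 3.** *Let $u(x,y)$ be bounded, let $\zeta=u-\mathrm E[u\mid x]$, and let $\epsilon>0$. W.h.p. there is $f\in N\operatorname{conv}(H_s)$ with $f(x_i)=u(z_i)$ for all $i$ and $N/\sqrt k\le\|\zeta\|/w+\epsilon$.*

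*Proof.* A Poisson sample of mean size $m+m^{2/3}$ contains an i.i.d. sample of size $m$ w.h.p. So we may work with a Poisson sample $\Pi$, whose mean size we again call $m$. Take $\epsilon$ small and put $s'=\lfloor(1-\epsilon)s\rfloor$.

Fix side lengths $L_1,\dots,L_d\le s^{-1/(2d)}$ with product $1/s$. A *rule of weight $N$* maps $\Pi$ to $f^\Pi\in N\operatorname{conv}(H_{s'})$, so that $f^\Pi(x)$ depends only on the points in a box of sides $O(L_i)$ centered at $x$. Its *response* is $z\mapsto\mathrm E f^{\Pi\cup z}(x)$. Weights and responses add when rules are added. We first build a rule with response within $1/m$ of $u$.

*Step 1: the main rule.* Suppose $\zeta\neq0$, since otherwise this rule is not needed. By the definition of $w$, there are $n$, a regular grid of $M$ cells in the unit cube, and a map $\psi$ from $\mathbb R^M$ to the convex hull of the $n$-leaf trees on this grid, such that for a standard Gaussian vector $\Gamma$,
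$$M\chi:=\sum_i\mathrm E\,\partial_i\psi_i(\Gamma)=\mathrm E\langle\Gamma,\psi(\Gamma)\rangle\ge(w-\epsilon)\sqrt{nM}.$$
Indeed, take $\psi(\Gamma)$ to be the average of these trees with weights proportional to $e^{\beta\langle\Gamma,h\rangle}$, for large $\beta$. This map is odd and has bounded derivatives.

Let $\iota$ be $\mathrm E[\zeta^2\mid x]$ times the input density. Consider the finest dyadic grid of mesh at least $1/\log m$, and let $\iota_E$ be the average of $\iota$ on a cube $E$ of this grid. These averages converge to $\iota$ in $L_1$. Fix $\epsilon'>0$. Tile each cube having $\iota_E\ge\epsilon'$ by blocks with sides $L_2,\dots,L_d$ in the last $d-1$ coordinates and volume $n\|\zeta\|^2/((1-2\epsilon)s\iota_E)$. Placing $n$ leaves in each block, and one in each remaining cube, uses at most $s'$ leaves.

Divide each block into $M$ cells. Let $U\in\mathbb R^M$ list the sums of $\zeta$ over the sample points in these cells, divided by
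$$\sigma_0=\|\zeta\|\sqrt{\frac{kn}{(1-2\epsilon)M}}.$$
Call a block regular if it lies inside its cube and every coordinate of $U$ has variance within $\delta_m$ of $1$. If $\delta_m\to0$ slowly, the irregular blocks have total volume $o(1)$. On regular blocks, $U$ converges in law to $\Gamma$, uniformly.

Output $(\sigma_0/\chi)(\psi(U)-\mathrm E\psi(U))$ on regular blocks and zero elsewhere. The vector $\mathrm E\psi(U)$ tends to zero and lies in the span of a fixed finite symmetric set of trees. So the weight is $(1+o(1))\sigma_0/\chi$, where
$$\sigma_0/\chi\le\|\zeta\|\sqrt k\big/\big((w-\epsilon)\sqrt{1-2\epsilon}\big).$$
The response in cell $i$ of a regular block is $\zeta(z)(\mathrm E\,\partial_i\psi_i(\Gamma)/\chi+o(1))$. Average the rule over the $M$ shifts of the tiling by whole cells. The response becomes $\zeta+o(1)$ on the tiled cubes, outside a set of volume $o(1)$.

Add the cube averages of $\mathrm E[u\mid x]$, at weight $O(1)$. The difference $b$ between $u$ and the response satisfies $|b|\le B$ and $P|b|\le\sqrt{\epsilon'}+o(1)$, where $B$ does not depend on $m$ or $\epsilon'$.

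*Step 2: correcting the response.* Take a grid with dyadic sides between $4L_i$ and $8L_i$. Split its cells along the first coordinate into at most $s/2$ pieces $I$ in total, each with $\int_I|b|\,dP\le4P|b|/s$. Let $U_I$ be the sum of $b$ over the sample points in $I$, minus its mean. Its variance is at most $4kB\,P|b|$.

Let $[\cdot]$ denote clipping at $\pm T$, where $T=B+3\sqrt{kB\,P|b|}$. Output $[U_I]-\mathrm E[U_I]$ on $I$, where the second term is the mean of the clipped variable. This rule has weight $2T$. By Chebyshev's inequality, $|U_I|\le T-B$ with probability above $1/2$, so the response lies between $b(z)/2$ and $b(z)$.

Repeat on the remaining difference, which is at least halved pointwise each time, until it is below $1/m$. The total weight is at most $4T$, which is below $\epsilon\sqrt k$ for small $\epsilon'$. Let $N$ be the total weight of all the rules, increased if necessary to $\epsilon\sqrt k$.

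*Step 3: averaging over shapes.* Put $\Lambda=(\log m)^{2d}$. For $i\ge2$, let $L_i=s^{-1/d}\Lambda^{e_i}$ with integers $1\le e_i\le\log s/(2d\log\Lambda)$. This gives $J\asymp(\log m/\log\log m)^{d-1}$ shapes, and $J/k^2\to\infty$ by (A2).

The boxes around $x$ for two different shapes intersect in volume $O(1/(s\Lambda))$. The intersection contains a point of $\Pi$ with probability $O(k/\Lambda)$, and deleting such points makes the two rules independent at $x$. Their covariance is thus $O(N^2k/\Lambda)$.

Let $f$ be the average of the $J$ rules, and let $\Delta_i=u(z_i)-f(x_i)$. Mecke's formula gives
$$\mathrm E\sum_i|\Delta_i|\le1+m\cdot O\big(\sqrt{k/J+k^2/\Lambda}\big)=o(m/\sqrt k).$$

*Step 4: exact fit.* Write $f=N\,\mathrm Eh$ for a random tree $h$. Independently of $h$, overwrite its value at $x_i$ by $\operatorname{sign}\Delta_i$ with probability
$$\pi_i=\frac{|\Delta_i|}{N-f(x_i)\operatorname{sign}\Delta_i}\le\min(1,2|\Delta_i|/N).$$
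The value of $N\,\mathrm Eh$ at $x_i$ becomes $u(z_i)$. We can draw the overwritten set with these marginals and size at most $\lceil\sum_i\pi_i\rceil=o_P(s)$. Each overwrite costs two leaves, since the first coordinates of the points are distinct. So w.h.p. all the new trees lie in $H_s$. As $\epsilon$ was arbitrary, the lemma follows. □

## C Decoding an ensemble from noisy sums

In Appendices C and E, $\xi$ is bounded and centered, with $\|\xi_j\|>0$ for all $j$. Extend the sample to an infinite i.i.d. sequence, and let $\Pi$ consist of its first $\mathrm{Poisson}(m)$ terms. Sums of bounded terms over the two samples differ by $O_P(\sqrt m)$. This is negligible against $\sqrt{mn}$ for $n\ge q^d$, so the bounds of Appendix A hold for both samples.

A *dyadic box* is a product of dyadic intervals. For such a box $Q$ and a constant $\sigma>0$, put
$$\omega_Q=\frac1{m|Q|},\qquad\sigma_Q=\frac{\sigma}{\sqrt{\omega_Q}},\qquad W_Q=\sum_{z\in\Pi:\,x\in Q}\xi(z),\qquad Z_Q=W_Q+\sigma_Qe_Q .$$
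The coordinates $e_{Qj}$ are i.i.d. with density $1/(\pi\cosh t)$ and are independent of the sample.

A *$K$-decoder* has a fixed collection $\mathcal Q$ of dyadic boxes with
$$\omega_Q\le K/k,\qquad\sum_{Q\in\mathcal Q:\,Q\ni x}\omega_Q\le K\quad\text{for all }x.\tag{2}$$
Integrating the second bound gives $|\mathcal Q|\le Km$. The decoder outputs
$$\tilde f(x)=f^0(x)+\eta\sum_{Q\ni x}\sqrt{\omega_Q}\,J_Q .$$
Here the function $f^0$ and $\eta\in(0,1]$ are fixed, and the $J_Q\in\{-K,\dots,K\}^c$ are measurable functions of $Z=(Z_Q)_{Q\in\mathcal Q}$.

**Lemma 4.** *For all $C_0,\epsilon>0$ there are $\gamma,\sigma,K>0$ and deterministic families of at most $e^{\epsilon m}$ $K$-decoders with the following property. W.h.p., for every ensemble satisfying*
$$r_j(f)\le C_0,\qquad\widehat P(\xi_jf_j)\ge w\|\xi_j\|\,r_j(f)-\gamma\qquad\text{for all }j,\tag{3}$$
*some decoder in the family has $(P+\widehat P)(|f-\tilde f|_\infty>\epsilon)\le\epsilon$ and $\sum_{Q\in\mathcal Q}\sqrt{\omega_Q}|W_Q|_1\le Km$.*

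*Proof.* We choose small constants $\eta_0,\rho,\epsilon_1,\gamma_1,\delta,\sigma$ and then large constants $b,K$, in this order. Set $\gamma=\rho\gamma_1/2$.

*Step 1: dyadic approximation.* Let $h\in\mathcal T_n$ and $\delta'>0$. For each leaf of volume at least $\delta'/n$, form its *core* by removing a fraction $\delta'$ from both ends of every side. The cores miss volume at most $(2d+1)\delta'$.

Start from the unit cube. If the current box meets several cores, take the lowest node of $h$ above all the corresponding leaves, and halve the box in the coordinate split at that node. The splitting hyperplane passes through the box and cuts none of these leaves. So, before halving, the side of the box in that coordinate is at least $\delta'$ times the side of each of them.

By induction, any box that meets a core has volume at least $(\delta'/2)^{d+1}/n$. The process therefore stops by a depth $D_n$ with $K_2n\le2^{D_n}<2K_2n$, where $K_2\ge1$ depends only on $\delta'$ and $d$. Complete it to depth $D_n$, and label each box by the core it meets, if any. For small $\delta'$, the resulting tree $\hat h$ satisfies $\|h-\hat h\|\le\delta$.

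Let $\mathcal N_n\subset H_n$ be a $\delta$-net as in Lemma 1. The *top* of $h\in\mathcal N_n$ consists of the first $D_n-b$ levels of $\hat h$. There are at most $d^{2^{D_n-b}}\le e^{\epsilon_1n}$ tops. The boxes *under* a top are the dyadic boxes of volume $2^{-D_n}$ contained in its leaves. They form at most $(b+1)^d$ tree partitions of the cube, and they include the leaves of $\hat h$.

*Step 2: few trees are efficient.* Call $h\in H_n$ *$u$-efficient* for class $j$ if $\widehat P(\xi_jh)\ge(w\|\xi_j\|-u)\sqrt{n/m}$. By Lemma 2, the set $\mathcal E$ of $4\gamma_1$-efficient trees satisfies
$$\theta\,\mathrm E_{\mathbf G}\sup_{\mathcal E}\mathbf G\le\Big(\frac{w\theta^2}{2\|\xi_j\|}+5\gamma_1\Big)\sqrt n .$$
Take $\theta=\sqrt{\gamma_1}$. By Sudakov's inequality, every $\rho$-separated subset of $\mathcal E$ has at most $e^{C\gamma_1n/\rho^2}\le e^{\epsilon_1n}$ elements.

*Step 3: lists.* For $h\in\mathcal N_n$, let $Z_j(h)=\sum_Q\hat h(Q)Z_{Qj}$, summed over the leaves of $\hat h$. By Lemma 1, passing from a tree to its net point, or from $h$ to $\hat h$, changes $m\widehat P(\xi_jh)$ by at most $\gamma_1\sqrt{mn}/3$.

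The noise in $Z_j(h)$ is a signed sum of $2^{D_n}\ge n$ independent subexponential terms. By Bernstein's inequality, its absolute value exceeds $\gamma_1\sqrt{mn}/3$ with probability at most $2e^{-n\gamma_1/(C\sigma)}$. For small $\sigma$, w.h.p. this happens for no $j,n,h$.

For each $j$, $n$ and top, consider the trees $h\in\mathcal N_n$ with that top and with $Z_j(h)\ge(w\|\xi_j\|-3\gamma_1)\sqrt{mn}$. Their *list* is a maximal $\rho$-separated subset, chosen greedily in a fixed order. It depends only on the $Z_Q$ under the top. Its members are $4\gamma_1$-efficient, so it has at most $e^{\epsilon_1n}$ of them. Every $\gamma_1$-efficient tree $h$ is within $2\rho$ of a member $h'$ of some list.

*Step 4: the remainder.* By (3) and Lemma 2 with $\theta=0$, trees that are not $\gamma_1$-efficient contribute at most $\rho$ to $r_j(f)$. Delete them, and replace every other tree $h$ by $\hat h'$. The change in $f_j$ lies in the deterministic class $\mathcal R$ of sums $\sum_t\beta_tu_t$, where $\beta_t\ge0$, $\sum_t\beta_t\sqrt{n_t/m}\le2C_0+1$, and
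$$u_t\in\{h-h':h,h'\in H_{n_t},\|h-h'\|\le2\rho\}\cup\{h-\hat h:h\in\mathcal N_{n_t}\}\cup\rho H_{n_t}.$$

By Lemma 1, $\mathcal R$ has Rademacher complexity $O(\varphi(\rho))$, and $\mathrm E\sup_{\mathcal R}\mathbf G=O(\varphi(\rho)\sqrt m)$. Sudakov's inequality gives an $\eta_0$-net of $\mathcal R$ in $L_2(P)$ of size at most $e^{\eta_0m}$, for small $\rho$. By symmetrization, contraction and McDiarmid's inequality, w.h.p. every $u\in\mathcal R$ and its net point $u^0$ also satisfy $\widehat P\min(1,|u-u^0|)\le2\eta_0$.

*Step 5: rounding and counting.* We use Maurey's sampling argument, as in Schapire et al. [1997]. Choose $\eta$ so that $\eta\sqrt{2^{D_n}/m}$ lies between $\frac12\eta_0\sqrt{n/m}$ and $\eta_0\sqrt{n/m}$ for all $n$. Round the weights independently, without bias, to adjacent multiples of these steps. The variance at any point is at most $C_0\eta_0$.

View the result as a multiset of trees, each with the weight of one step. Some outcome has mean squared error $O(C_0\eta_0)$ under $P+\widehat P$ and total size $\sum_tn_t\le K_1m$, where $K_1=O(C_0/\eta_0)$.

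A decoder is specified by the sizes, tops and list positions of these trees, and by the net points $u^0$, which go into $f^0$. There are $e^{O(\sqrt m)}$ multisets of sizes and at most $e^{2\epsilon_1K_1m}$ choices of tops and positions. An invalid position yields the zero function. Let $\mathcal Q$ consist of all boxes under the tops. Then (2) holds for large $K$.

The coefficients $J_Q$ are integer vectors with $\sum_Q|J_Q|_1=O(m)$, and $|\mathcal Q|=O(m)$, with constants that do not depend on $K$. The positions and values of the entries larger than $K$ in absolute value can be specified in $e^{O(m\log K/K)}$ ways. Include these entries in $f^0$, and let the decoder set any computed entry of that size to zero. The total number of decoders is at most $e^{\epsilon m}$, and Markov's inequality gives the stated accuracy.

Finally, Lemma 1 gives $\sum_Q|W_Q|_1\le C\sqrt{m2^{D_n}}$ on each tree partition under a top. Multiplying by $\sqrt{2^{D_n}/m}$ and summing gives the last assertion. □

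## D A conditional central limit theorem

The next lemma says that a sum over dyadic boxes becomes Gaussian once a small fraction of its coefficients is revealed, whatever their joint law. Revealing random variables to reduce correlations is an idea of Montanari [2008] and Raghavendra and Tan [2012].

**Lemma 5.** *Fix $K$, $D$ and $\nu>0$. For each $m$, let $\mathcal Q$ satisfy (2), and let $(\theta_Q)_{Q\in\mathcal Q}$ be random vectors in $[-K,K]^D$ with a finitely supported joint law. Let $x$ be uniform and independent of them, and put $U=\sum_{Q\ni x}\sqrt{\omega_Q}\,\theta_Q$.*

*There are a deterministic $\mathcal P\subset\mathcal Q$ with $|\mathcal P|\le\nu m$ and, on an extended space, a vector $U^\circ$ that is Gaussian given $(x,\theta_{\mathcal P})$, such that $U-U^\circ\to0$ in probability. The expected conditional variance of $U^\circ_i$ is $O(\max_Q\|\theta_{Qi}\|_\infty^2)$.*

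*Proof.* We first choose $\mathcal P$ at random, independently of $(x,\theta)$. Let $\nu'>0$ be a small constant. Reveal each box with probability $\nu'$, and call this set $\mathcal P_0$.

Next, attach a rate-one Poisson clock to every coordinate $l$ and dyadic interval $I$. When it rings, draw a uniform point of $I$, and reveal all boxes whose $l$th side contains that point and lies in $I$. Run the clocks until a time uniform in $[0,\nu']$. The clocks reveal each box at rate at most $2d$, so $\mathrm E|\mathcal P|\le(2d+1)\nu'Km$.

Write $\mathrm E'$ for expectation given $(x,\mathcal P_0,\mathcal P,\theta_{\mathcal P})$. For a set $B$ of boxes determined by $x$, let $\omega(B)=\sum_B\omega_Q$, $U_B=\sum_B\sqrt{\omega_Q}\theta_Q$ and $\bar U_B=U_B-\mathrm E'U_B$. Compare $U_B$ with the known estimate $U_{B\cap\mathcal P_0}/\nu'$. Hoeffding's and Jensen's inequalities give, for fixed $x$,
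$$\mathrm E|\bar U_B|^e\le C\omega(B)^{e/2},\qquad1\le e\le4.\tag{4}$$

*Decorrelation along segments.* Let $L\to\infty$ be an integer with $L^{2d+1}K/k<1$. Consider a segment in direction $l$ whose $l$th coordinate ranges over a dyadic interval of length $2^{-r}$. Let $\chi$ be a function of $\theta$. For $x$ on the segment, let $\psi_x$ be a function of those $\theta_Q$ for which $Q\ni x$ and $Q$ has $l$th side at most $2^{-r-L}$. If $|\chi|,|\psi_x|\le1$, then
$$\operatorname{avg}_x\mathrm E\,\big|\mathrm E'(\chi\psi_x)-\mathrm E'\chi\,\mathrm E'\psi_x\big|^2\le2^{-L}/\nu'.\tag{5}$$
Indeed, $\mathrm E|\mathrm E'\chi|^2$ lies in $[0,1]$ and never decreases as boxes are revealed. At rate $2^L$, the clocks reveal $\psi_x$ for a uniform $x$ on the segment. By Cauchy–Schwarz, this increases $\mathrm E|\mathrm E'\chi|^2$ by at least the expected squared covariance in (5). Integrating over time proves (5).

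*Bands and nodes.* A box has *level* $r$ in coordinate $l$ if its $l$th side has length $2^{-r}$. Split the residues modulo $L^2$ into $L$ windows of length $L$. For some window, at most $d|\mathcal Q|/L$ boxes have a level in it. Discard those boxes. By (4), this changes $U-\mathrm E'U$ by $O(L^{-1/2})$ in mean. The remaining levels form runs, called *bands*, and levels in different bands differ by more than $L$.

Fix $x$. An *$l$-node* is the set of remaining boxes that contain $x$ and have prescribed bands in coordinates $1,\dots,l$. Its children are the $(l+1)$-nodes inside it, ordered from coarse to fine. A node $B$ is *heavy* if $\omega(B)>1/L$. A $d$-node has at most $L^{2d}$ boxes, so it is not heavy. There are at most $dKL$ heavy nodes.

We now form *blocks*, starting from the $0$-node, which is itself a block if it is not heavy. In a heavy node, cut the sequence of children after each child at which the cumulative weight reaches a new multiple of $L^{-3}$. In each resulting group, the children before the last have total weight below $L^{-3}$. If the last child is not heavy, the group is a block. Otherwise, discard the earlier children of the group and process the last child in the same way. Every block has weight at most $2/L$.

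*Factorization.* Fix $t\in\mathbb R^D$ and put $\phi(B)=\mathrm E'e^{i\langle t,\bar U_B\rangle}$. We compare $\phi$ of the $0$-node with the product of $\phi$ over the blocks. By (4), the discards cost $O(dKL\cdot L^{-3/2})$ in mean. Each cut costs a covariance as in (5), where $\chi=e^{i\langle t,U_B\rangle}$ for the union $B$ of the children before the cut, and $\psi_x$ is the corresponding function of the next group.

A cut is specified by a coordinate $l$ and by bands in coordinates $1,\dots,l$. Call it *eligible* at $x$ if the cumulative weight reaches a new multiple there, whether or not the parent is heavy. At most $dKL^3$ cuts are eligible at any $x$.

Let $r$ be the finest level of the last band of the cut. As $x_l$ moves within its dyadic interval of length $2^{-r}$, neither eligibility nor the set $B$ changes. So (5) applies on each such segment, with $\psi_x=0$ where the cut is not used. Summing over cuts and integrating over $x$ bounds their expected cost by $dKL^3(2^{-L}/\nu')^{1/2}\to0$.

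Let $\Sigma$ be the sum of the conditional covariance matrices of the blocks. Taylor's formula and (4) give
$$\mathrm E\Big|\prod_B\phi(B)-e^{-t^\top\Sigma t/2}\Big|\le C\,\mathrm E\sum_B\omega(B)^{3/2}=O(L^{-1/2}).$$
Applied to one coordinate, (4) also gives the stated bound on $\mathrm E\Sigma_{ii}$.

All second moments are bounded in mean. By Lévy's continuity theorem, the Prokhorov distance between the conditional law of $U-\mathrm E'U$ and $N(0,\Sigma)$ tends to zero in mean. For small $\nu'$, Markov's inequality yields a realization of $\mathcal P$ that has size at most $\nu m$ and retains these bounds up to constants. Strassen's coupling theorem gives $U^\circ$. □

## E From training scores to test scores

The following proof adds one point to a tilted sample, as in the cavity method [Mézard et al., 1987].

**Lemma 6.** *Let $\mathbf a(x)\in\mathbb R^c$ and $t(x,y)\in\mathbb R$ be measurable, with $|\mathbf a|_1\le2$. For every $\tau>0$ there is $\epsilon>0$, depending only on $\tau$ and $p_0$, with the following property. For all $K,\sigma$, all large $m$ and every $K$-decoder, the events*
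$$\#\{z\in\Pi:\langle\mathbf a,\tilde f\rangle(x)<t(z)\}\le\epsilon m,\qquad\sum_Q\sqrt{\omega_Q}|W_Q|_1\le Km,$$
$$P\big(\langle\mathbf a,\tilde f\rangle<\mathrm E[t\mid x]-\tau\big)\ge\tau\tag{6}$$
*occur together with probability at most $e^{-\epsilon m}$.*

*Proof.* Suppose that this fails along a subsequence. In this proof $C$ is an absolute constant, while $O(\cdot)$ may depend on all fixed parameters. Write $Y=\langle\mathbf a,\tilde f\rangle(x)$ and $I(z)=1_{Y<t(z)}$, and let $B=\sum_{z\in\Pi}I(z)$.

*Step 1: a tilted law.* We have $\sum_Q|e_Q|_1=O(m)$ except with probability $e^{-m}$. Let $\mathcal Z$ be the set of $Z$ that satisfy (6) and $\sum_Q|Z_Q|_1/\sigma_Q\le K'm$, for a large constant $K'$. Then $\mathrm E[1_{\mathcal Z}e^{-B}]\ge e^{-2\epsilon m}/2$.

From now on, draw $(\Pi,Z)$ from the law with density proportional to $1_{\mathcal Z}e^{-B}$. This density is at most $2e^{2\epsilon m-B}$. Hence
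$$\mathrm EB\le4\epsilon m,\qquad\mathrm E|\Pi|\le2m,\qquad\mathrm E\sum_Q|e_Q|_1=O(m).$$
It follows that $\mathrm E\sum_Q|W_Q|_1/\sigma_Q=O(m)$. Bernstein's inequality for the original law also shows that any fixed family of at most $e^{\epsilon m}$ functions $|\phi|\le1$ satisfies
$$\mathrm E\max_\phi\Big|\frac1m\sum_{z\in\Pi}\phi(z)-P\phi\Big|\le C\sqrt\epsilon.\tag{7}$$

*Step 2: adding a point.* Let $z\sim P$ be independent of $(\Pi,Z)$. Mecke's formula, applied for fixed $Z$, gives
$$\frac1m\mathrm E\sum_{z'\in\Pi}\phi(z',\Pi\setminus z',Z)=\mathrm E\big[\Lambda e^{-I(z)}\phi(z,\Pi,Z)\big],\tag{8}$$
where $e_Q=(Z_Q-W_Q)/\sigma_Q$ and
$$\Lambda=\prod_{Q\ni x}\prod_j\frac{\cosh e_{Qj}}{\cosh(e_{Qj}-\xi_j(z)/\sigma_Q)}.$$
Taking $\phi=1$ and $\phi=I$ gives $\mathrm E\Lambda\le C$ and $\mathrm E[\Lambda I]\le C\epsilon$.

By (2), $\sum_{Q\ni x}\sigma_Q^{-2}=O(1)$ and $\max_Q\sigma_Q^{-1}\to0$. So, uniformly,
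$$\log\Lambda=\sum_{Q\ni x}\sum_j\Big[\frac{\xi_j\tanh e_{Qj}}{\sigma_Q}-\frac{\xi_j^2(1-\tanh^2e_{Qj})}{2\sigma_Q^2}\Big]+o(1).\tag{9}$$
Take $\phi=\log\Lambda$ in (8). Removing $z'$ changes each $e_Q$ by $O(1/\sigma_Q)$, so the sum on the left is at most $\sum_Q|W_Q|_1/\sigma_Q+O(|\Pi|)$. Thus $\mathrm E[\Lambda\log_+\Lambda]=O(1)$, and $\Lambda$ is uniformly integrable.

*Step 3: discretization.* Given $(\Pi,Z)$, draw for each $Q$ and $j$ independent variables $b^1_{Qj},\dots,b^T_{Qj}\in\{\pm2\}$ with mean $\tanh e_{Qj}$. Let $\bar b_{Qj}$ be their average. Define $\log\Lambda'$ by the sum in (9), with $\bar b$ in place of $\tanh$ and $b^1b^2$ in place of $\tanh^2$.

Up to $o(1)$, the difference $\log\Lambda'-\log\Lambda$ is conditionally centered and sub-Gaussian, with variance proxy $O(1/T)+o(1)$. So $\Lambda'$ is uniformly integrable, and $\mathrm E|\Lambda'-\Lambda|\le\epsilon$ for a large fixed $T$.

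Apply Lemma 5 to
$$\theta_Q=\big(J_{Qj},\ \bar b_{Qj},\ \sqrt{\omega_Q}(1-b^1_{Qj}b^2_{Qj})\big)_{j\le c},$$
and put $A=\theta_{\mathcal P}$. Its conclusions hold for $x\sim P$ because the density is bounded. For small $\nu$, the variable $A$ takes at most $e^{\epsilon m}$ values.

*Step 4: $A$ is insensitive to one point.* Removing a point at $x'$ changes the law of the revealed variables $b$ by relative entropy $O(\sum_{Q\in\mathcal P:\,Q\ni x'}\omega_Q)$. The $J_Q$ depend only on $Z$ and do not change. By Pinsker's inequality, the law of $A$ changes in total variation by at most a fixed function $\delta(x')\le1$, with $P\delta=O(\sqrt\nu)\le\epsilon$ for small $\nu$.

Let $|\phi(z,A)|\le1$. By (8), and then by (7) applied to $\delta$ and to the functions $\phi(\cdot,A)$, the three quantities
$$\mathrm E[\Lambda'\phi(z,A)],\qquad\frac1m\mathrm E\sum_{z'\in\Pi}\phi(z',A),\qquad\mathrm E\,\phi(z,A)$$
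differ by at most $C\sqrt\epsilon$. Therefore $M=\mathrm E[\Lambda'\mid z,A]$ satisfies $\mathrm E|M-1|\le C\sqrt\epsilon$.

*Step 5: a Gaussian tilt is a translation.* Given $z$, both $Y$ and $\log\Lambda'$ are affine functions of the sum $U$ in Lemma 5. Define $Y^\circ$ and $\Lambda^\circ$ by using $U^\circ$ instead. Then $Y^\circ-Y\to0$ and $\Lambda^\circ-\Lambda'\to0$ in probability. Given $(z,A)$, the pair $(Y^\circ,\log\Lambda^\circ)$ is Gaussian, and the law of $Y^\circ$ does not depend on $y$.

The conditional variance of $\log\Lambda^\circ$ is bounded in probability. Its conditional mean is bounded above in probability, because $\Lambda^\circ$ is tight. On the event that both are at most a given constant, $\Lambda^\circ$ is uniformly integrable. It follows that
$$\mathrm E[\Lambda^\circ\mid z,A]=M+o_P(1),\qquad\mathrm E[\Lambda^\circ1_{Y^\circ<t-\tau/2}\mid z,A]\le\mathrm E[\Lambda'I\mid z,A]+o_P(1).$$

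Let $\mu_y=\operatorname{Cov}(Y^\circ,\log\Lambda^\circ\mid z,A)$. Tilting by $\Lambda^\circ$ translates $Y^\circ$ by $\mu_y$. So
$$\pi_y=\Pr\big(Y^\circ+\mu_y<t(x,y)-\tau/2\mid x,A\big)$$
satisfies $M\pi_y\le\mathrm E[\Lambda'I\mid z,A]+o_P(1)$. Since $\pi_y\le M\pi_y+|M-1|$ and $\pi_y\le1$, we get $\mathrm E\sum_yp_y\pi_y\le C\sqrt\epsilon+o(1)$.

Thus, outside an event of probability $C\sqrt\epsilon/p_0+o(1)$,
$$Y^\circ+\mu_y\ge t(x,y)-\tau/2\quad\text{for all }y.\tag{10}$$
The first term of (9) is linear in $\xi$, and $\sum_yp_y\xi(x,y)=0$. The part of $\log\Lambda^\circ$ that comes from the second term has conditional variance $o_P(1)$ by Lemma 5. Hence $\sum_yp_y\mu_y=o_P(1)$.

Averaging (10) over $y$ gives $\Pr(Y<\mathrm E[t\mid x]-\tau)\le C\sqrt\epsilon/p_0+o(1)$. But $Z\in\mathcal Z$ always holds, so this probability is at least $\tau$. This is a contradiction for small $\epsilon$. □

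## F Proof of Theorem 1

*Existence.* Maximize $\mathrm E\inf_u[\ell(y,u)+\langle\xi,u\rangle]$ over centered $\xi\in L_2(P)$ that satisfy the inequalities in the third equilibrium condition. This functional is concave and bounded above, and it is upper semicontinuous by Fatou's lemma. A maximizer exists by weak compactness.

The point $\xi=0$ is strictly feasible and has a finite value. So the squared-norm constraints have Lagrange multipliers $\kappa$ satisfying the third condition. For almost every $x$, the vector $\xi(x,\cdot)$ then maximizes
$$\sum_yp_y\Big(\inf_u[\ell(y,u)+\langle\xi(x,y),u\rangle]-\frac12\sum_j\kappa_j\xi_j(x,y)^2\Big)$$
subject to $\sum_yp_y\xi(x,y)=0$.

This is the Fenchel dual of minimizing $\sum_yp_y\ell^\kappa(y,\cdot)$, which is finite, convex and coercive modulo constants. Choose a measurable minimizer $g(x)$ with coordinate sum zero. Duality gives the first equilibrium condition.

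Comparison with $g=0$ shows that $\ell(y,v)\le\ell(1,0)/p_0$. On such a sublevel set, the subgradients of each loss are bounded, and the differences $v_j-v_y$ are bounded above. Hence $\xi$ and $g$ are bounded. For all three losses,
$$\xi_y(x,y)>0\ge\xi_j(x,y)\quad(j\ne y),\qquad\sum_j\xi_j(x,y)=0.\tag{11}$$
In particular, $\|\xi_j\|>0$ for all $j$.

*Part (a).* Apply Lemma 3 to each $v_j$. The resulting ensemble has training scores $v(z_i)$ and $r_j\le\kappa_j\|\xi_j\|/w+\epsilon$. By the third condition, $\inf F\le V+o_P(1)$.

For the converse, define
$$\Delta(z,u)=\ell(y,u)-\ell(y,v(z))+\langle\xi(z),u-v(z)\rangle\ge0 .$$
Every ensemble satisfies
$$\begin{aligned}F(f)={}&\widehat P[\ell(y,v)+\langle\xi,v\rangle]+\widehat P\Delta(z,f(x))+\Big[\lambda\Omega(r)-w\sum_j\|\xi_j\|r_j\Big]\\&+\sum_j\Big[w\|\xi_j\|r_j-\widehat P(\xi_jf_j)\Big].\end{aligned}$$
The first term tends to $V$, and the next two are nonnegative. For a near-minimizer the $r_j$ are bounded w.h.p., since $\ell\ge0$. So each of the last $c$ terms is at least $-o_P(1)$ by Lemma 2. This proves (a).

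The identity also shows that a near-minimizer has $\widehat P\Delta(z,f^m(x))\to0$ in probability, and satisfies (3) w.h.p. for every $\gamma>0$. We use these facts to prove a statement valid for all three losses.

**Lemma 7.** *Let $\mathbf a$ and $t$ be as in Lemma 6. Suppose that for almost every $z$,*
$$\lim_{\delta\downarrow0}\ \inf\{\langle\mathbf a(x),u\rangle:\Delta(z,u)\le\delta\}\ge t(z).$$
*Then $P(\langle\mathbf a,f^m\rangle<\mathrm E[t\mid x]-\tau)\to0$ in probability for every near-minimizer and every $\tau>0$.*

*Proof.* Take $\epsilon$ from Lemma 6. Choose $\delta$ so that the infimum exceeds $t-\tau$ outside a set of probability $\epsilon/4$. Since $\widehat P\Delta\to0$, w.h.p. at most $\epsilon m/2$ sample points have $\langle\mathbf a,f^m\rangle<t-\tau$.

Apply Lemma 4 with accuracy $\min(\epsilon/4,\tau/2)$. The resulting decoder has $\langle\mathbf a,\tilde f\rangle<t-2\tau$ on at most $\epsilon m$ points of $\Pi$. Apply Lemma 6 to $t-2\tau$, with a union bound over at most $e^{\epsilon m/4}$ decoders. W.h.p.,
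$$P(\langle\mathbf a,\tilde f\rangle<\mathrm E[t\mid x]-3\tau)<\tau,$$
and so $P(\langle\mathbf a,f^m\rangle<\mathrm E[t\mid x]-4\tau)<2\tau$. As $\tau$ is arbitrary, the lemma follows. □

*Part (b).* The losses $\ell_{\mathrm{sum}}$ and $\ell_{\log}$ are strictly convex modulo constants. So $\Delta(z,u)\to0$ implies $\operatorname{osc}(u-v(z))\to0$. Together with $\widehat P\Delta\to0$, this gives the training limit. For the test limit, apply Lemma 7 to every $\mathbf a=\mathbf e_i-\mathbf e_j$, with $t=v_i-v_j$, and use $\mathrm E[v\mid x]=g$. □

## G Proof of Theorem 2

*Part (a).* For $\lambda\ge\lambda_c$, consistency follows from Theorem 1 and Lemma 8 below. Let $\lambda<\lambda_c$, so that $\kappa\ne0$.

The maximizers and the multipliers in Appendix F form convex sets. We may therefore take an equilibrium that is symmetric in classes $1$ and $2$. The envelope is strictly convex modulo constants. So, for this $\kappa$, the minimizer $g$ is unique up to a shift, has $g_1=g_2$, and depends continuously on the class probabilities.

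At a given $x$, write
$$\xi(x,1)=(\alpha+\beta,-\alpha,-\beta),\qquad\xi(x,3)=(-\beta',-\beta',2\beta'),$$
where $\alpha,\beta,\beta'>0$. Centering gives $p_1\beta=p_3\beta'$, and hence
$$\mathrm E[\xi_3^2-\xi_1^2\mid x]=p_1\big[(\beta-\alpha)^2+3(\beta\beta'-\alpha^2)\big].\tag{12}$$

For $j\ne y$, the first equilibrium condition reads $-\xi_j(x,y)=N_ye^{v_j-v_y}$. Here $N_y=e$ for the exponential loss, and $N_y=1-\xi_y(x,y)$ for the logistic loss. Put $E=\log(N_3/N_1)$. Then $E=0$ in the first case, and $E=\log\frac{1-2\beta'}{1-\alpha-\beta}$ in the second. Substituting $v_j=g_j+\kappa_j\xi_j$ gives
$$\log(\beta/\alpha)=g_3-g_1+\kappa_1\alpha-\kappa_3\beta,\tag{13}$$
$$\log(\beta\beta'/\alpha^2)=E+3\kappa_1(\alpha-\beta')+(\kappa_1-\kappa_3)(\beta+2\beta').\tag{14}$$

We claim that $\kappa_3>\kappa_1$. Suppose not. Then $\kappa_1>0$, so $\|\xi_1\|=\lambda/w\ge\|\xi_3\|$. For $x_1>0$ we have $\beta>\beta'$. If $\alpha<\beta'$, then $\beta\beta'>\alpha^2$. If $\alpha\ge\beta'$, every term on the right of (14) is nonnegative. In both cases $\beta\beta'\ge\alpha^2$ and $\beta>\alpha$. So (12) is positive, a contradiction.

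Now consider equal class probabilities, where $\beta'=\beta$. Equation (14) becomes
$$2\log(\beta/\alpha)=E+3(\kappa_1\alpha-\kappa_3\beta).$$
If $\beta\ge\alpha$, the left side is nonnegative and the right side is negative. Thus $\beta<\alpha$. Combining with (13) gives
$$3(g_3-g_1)=\log(\beta/\alpha)+E.$$
This is negative for the exponential loss. For the logistic loss, $1-\alpha-\beta=\alpha e^{\kappa_1(2\alpha+\beta)}\ge\alpha>\beta$. Therefore
$$\alpha(1-\alpha-\beta)-\beta(1-2\beta)=(\alpha-\beta)(1-\alpha-2\beta)>0,$$
and it is negative again.

By continuity, $g_3<g_1$ on a slab $0<x_1<\delta'$. Class $3$ is the unique Bayes class there. By Theorem 1(b), it is predicted on a vanishing part of the slab.

*Part (b).* Let $L=\lceil1/\epsilon\rceil$ and $c=1+KL$. Let $x$ be uniform and $p_1=\frac12-\epsilon$. Divide the cube into $K$ equal slabs, and assign $L$ of the other classes to each slab. For $j\ge2$, put
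$$\frac{p_j(x)}{1-p_1}=\frac1{2KL}+\frac1{2L}\,1_{\{j\text{ is assigned to the slab of }x\}}.$$
Then $p_j\le\epsilon$ for $j\ge2$, and $R^*=\frac12+\epsilon$.

We construct an equilibrium. For small $\alpha>0$, let $\beta=p_1\alpha/(1-p_1)$, and set
$$g_1=p_1\log\frac{1-\alpha}\alpha+(1-p_1)\log\frac\beta{1-\beta},\qquad\kappa_1=\frac1{\alpha+\beta}\log\frac{(1-\alpha)(1-\beta)}{\alpha\beta}.$$
For $j\ge2$, set $g_j=\log\frac{p_j}{1-p_1}$ and $\kappa_j=0$. Let $v_1=g_1+\kappa_1\alpha$ if $y=1$, and $v_1=g_1-\kappa_1\beta$ otherwise.

The softmax of $v$ gives class $1$ probability $1-\alpha$ and $\beta$ in these two cases. It divides the rest in proportion to the $p_j$. So $\xi=\mathbf e_y-\operatorname{softmax}(v)$ is centered, and $v_1=g_1+\kappa_1\xi_1$.

As $\alpha\to0$, we have $g_1=2\epsilon\log\alpha+O(1)$. Fix $\alpha$ so that $g_1<-\log(2L)$, and put $\lambda=w\|\xi_1\|$. Neither depends on $K$. For $j\ge2$,
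$$\|\xi_j\|^2\le\mathrm E|\xi_j|\le2P(y=j)\le2/(KL).$$
So the third equilibrium condition holds for large $K$.

At every $x$, some class has $g_j\ge-\log(2L)>g_1$. By Theorem 1(b), class $1$ is predicted with vanishing probability. Every other prediction has conditional error at least $1-\epsilon$. □

## H Proof of Theorem 3

**Lemma 8.** *Consider an equilibrium in which all $\kappa_j$ are equal, and positive if $\ell=\ell_{\max}$. For almost every $x$, $p_i(x)>p_j(x)$ implies $g_i(x)>g_j(x)$.*

*Proof.* The envelope is convex, symmetric in the classes and differentiable, with gradient $-\xi(x,y)$ at $g(x)$. Suppose that $g_i\le g_j$. Let $\partial$ denote the derivative along $\mathbf e_i-\mathbf e_j$. Let $g'$ be $g$ with coordinates $i$ and $j$ exchanged, so that $g'-g$ is a nonnegative multiple of this direction.

For $y\notin\{i,j\}$, symmetry and convexity give $\partial\ell^\kappa(y,g)\le0$. They also give
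$$\partial\ell^\kappa(j,g)=-\partial\ell^\kappa(i,g')\le-\partial\ell^\kappa(i,g).$$
By (11), $\partial\ell^\kappa(i,g)<0$. Hence
$$0=\sum_yp_y\,\partial\ell^\kappa(y,g)\le(p_i-p_j)\,\partial\ell^\kappa(i,g)<0,$$
a contradiction. □

With Theorem 1(b), this proves Theorem 3 for $\ell_{\mathrm{sum}}$ and $\ell_{\log}$. It also covers these losses with the additive penalty when $c=2$. In that case $\xi_1=-\xi_2$, so replacing $\kappa_1$ and $\kappa_2$ by their mean preserves the equilibrium conditions.

Now let $\ell=\ell_{\max}$ and $\lambda<\lambda_c$, and write $\kappa>0$ for the common value. Fix $x$, and let $b$ maximize $g_b$. By Lemma 8, $b$ is a Bayes class, and $g_j<g_b$ whenever $p_j<p_b$. Fix such a $j$.

Put $u_y=\max_{i\ne y}v_i(x,y)$, and let $\rho_y=v_y(x,y)-u_y$ be the limiting training margin. For $i\ne y$, the number $\mu_{yi}=-\xi_i(x,y)$ is nonnegative, and it is positive only if $v_i(x,y)=u_y$. Hence $\kappa\mu_{yi}=(g_i-u_y)_+$. For each $y$, some $\mu_{yi}$ is positive. So $g_b>u_y$ for every $y$, and $\mu_{yb}>0$ for $y\ne b$.

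Let $\psi(t)=\sum_yp_y(t-u_y)_+$. Centering gives $p_i\xi_i(x,i)=\sum_{y\ne i}p_y\mu_{yi}$. Therefore
$$\psi(g_i)=p_i\big[\kappa\xi_i(x,i)+(g_i-u_i)_+\big]\ge p_i\rho_i,$$
with equality for $i=b$. It follows that
$$p_b\rho_b=\psi(g_b)>\psi(g_j)\ge p_j\rho_j.\tag{15}$$

Consider a score vector $u'$ with margin $\rho'$ at label $y$. Up to a constant, $\Delta(z,u')$ equals
$$\Phi(1-\rho')+\Phi'(1-\rho_y)\,\rho'+\sum_{i\ne y}\mu_{yi}\big(\max_{l\ne y}u'_l-u'_i\big).$$
Suppose that $\Delta(z,u')\to0$. Strict convexity of $\Phi$ gives $\rho'\to\rho_y$. For $y\ne b$, also $\max_{l\ne y}u'_l-u'_b\to0$. Thus
$$\liminf(u'_b-u'_j)\ge t(x,y):=\rho_b1_{y=b}-\rho_j1_{y=j}.$$

Apply Lemma 7 with this $t$ and $\mathbf a=\mathbf e_b-\mathbf e_j$, both set to zero where $j$ is a Bayes class. By (15), $\mathrm E[t\mid x]>0$ wherever $j$ is not a Bayes class. So $j$ is predicted on a vanishing part of that set. This holds for every $j$, which completes the proof. □
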